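# Ad Allocation with General Spatial Interactions: A Golden-Ratio Threshold for Nested Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial model of online advertising of Aggarwal, Wang and Zhao, the $m$ slots of a page lie in a metric space, and an ad is discounted according to its distances to the other displayed ads. They analyze two discount functions and leave general ones open. We study all *monotone* discount functions: those under which an ad never suffers when other ads are removed or moved farther away.

For pages organized into nested regions of depth $O(\log m)$, we determine the approximability of welfare. It is $(\log m)^{\alpha\pm o(1)}$, where
$$\alpha=\tfrac{3-\sqrt5}{2}\approx0.382$$
is the inverse square of the golden ratio. The upper bound is a truthful-in-expectation mechanism with expected polynomial running time, for any public monotone discount function and arbitrary private advertiser–slot values. The lower bound applies even to quasi-polynomial-time algorithms that ignore incentives, unless NP has randomized quasi-polynomial-time algorithms. It also holds when the slots are points on a line. Unless P = NP, therefore, no constant-factor algorithm handles all monotone discount functions, even in one Euclidean dimension.

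## 1 Introduction

Ads shown near each other compete for attention. Aggarwal, Wang and Zhao [AWZ26] model this by multiplying each ad's value by a discount that depends on its distances to the other ads. When the discount is the distance to the nearest ad, they give a constant approximation in every metric. When it is the product of all the distances, they prove $m^{1-\varepsilon}$-hardness in general metrics. They leave other discount functions to future work.

A platform that estimates the discount from data cannot expect it to match either formula. It does know that its page has a simple geometry. This suggests the question we study: *how much welfare can an efficient auction obtain when the page is simple but the effect of crowding is arbitrary?*

We answer it for nested layouts, such as a page divided into columns, sections and widgets. The best ratio is a power of $\log m$ with an irrational exponent, and truthfulness does not change the exponent. The hardness half of the answer carries over to the line, and hence to the plane.

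### 1.1 Our Model

We use the objective of [AWZ26]. There are $n$ advertisers and $m$ slots, and advertiser $i$ has value $v_{i,j}\ge0$ for slot $j$. A matching $M$ that occupies the slots $S(M)$ has welfare
$$\mathsf{SW}(M)=\sum_{(i,j)\in M}v_{i,j}\,\delta(j,S(M)).$$
The discount function $\delta$ takes values in $[0,1]$. It is public, and we only need to evaluate it.

**Monotone discounts.** We call $\delta$ *monotone* if $\delta(j,S)\ge\delta(j,S')$ whenever $j\in S\cap S'$ and every ball centered at $j$ contains at most as many slots of $S$ as of $S'$. Both functions of [AWZ26] are monotone. So are their mixtures, and so is any non-increasing function of a distance-decaying interference sum. We allow $\delta$ to treat different slots differently.

**Nested layouts.** A *nested layout* is a rooted tree whose leaves are the slots and whose nodes are called *regions*. Each region has a diameter, smaller than that of its parent. The distance between two slots is the diameter of their smallest common region. Thus the metric is an ultrametric, and the balls around a slot are the regions containing it. The *depth* of the layout is the depth of the tree.

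**Allocation and auction.** In the allocation problem the values are known. In the auction, the whole vector $(v_{i,j})_j$ is private to advertiser $i$. A mechanism is *truthful in expectation* if a true report maximizes expected value minus expected payment, whatever the others report.

Logarithms are binary. Throughout,
$$\beta=\tfrac{\sqrt5-1}{2},\qquad \alpha=1-\beta=\beta^2 .$$

### 1.2 Our Results

**A truthful mechanism for all monotone discounts.**

> **Result 1.1 (Informal Theorem 2.1).** On nested layouts of depth $O(\log m)$, every monotone discount function admits a truthful-in-expectation mechanism with expected polynomial running time and ratio $(\log m)^{\alpha}(\log\log m)^{O(1)}$.

Here is a rough account of the exponent. We group discounted values into $L=O(\log m)$ classes and keep a random Cantor set of classes of dimension $\beta$. This loses a factor $L^{1-\beta}$. We then round an LP from the top of the tree downward, making only a few random decisions per kept class.

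The danger is that independent branches select the same advertiser. Consider the stretch of a path that lies about $s$ classes before the advertiser's own class.

- About $s^\beta$ decisions are made there. So after the advertiser's LP mass has halved about $s^\beta$ times, it is too diluted to matter.
- The Cantor set meets only about $(s^\beta)^\beta$ of the intervals between these halvings.
- Each such interval causes about $s^{\beta-1}$ collisions, since the other branch must also keep the advertiser's class.

The product $s^{\beta^2+\beta-1}$ is bounded when $\beta^2+\beta=1$.

**A matching lower bound, which also holds on a line.**

> **Result 1.2 (Informal Theorem 3.1).** Unless NP has randomized quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm has ratio $(\log m)^{\alpha-\varepsilon}$ for all monotone discount functions. This holds on nested layouts of depth $O(\log m)$, and on a line.

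The reduction composes Label Cover with itself at several scales. The sizes of the scales are powers with Fibonacci exponents, which produces the same constant $\alpha$.

**Scope.** We do not prove a matching upper bound for arbitrary point sets on the line or in the plane. The hard discount function is built by the reduction, and the hard instances have exponential aspect ratio. The lower bound therefore concerns algorithms for the whole monotone class. Particular discount functions can be easier.

### 1.3 Related Work

**Externalities in advertising.** Earlier models let an ad's performance depend on the set of displayed ads [GM08] or on the order in which they are scanned [KM08, AFMP08]. See [JGC26] for a recent truthful cascade auction. The closest work is [AWZ26], whose constant approximation builds on an LP for sum-min diversity [BGMS16].

**Matching under congestion.** Rosner and Tamir [RT25] study matchings in which each job–machine pair tolerates a given load on its machine. This resembles a nested layout with one level of regions and a $0/1$ discount.

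**Rounding and hardness on trees.** Our top-down rounding descends from that of Garg, Konjevod and Ravi for Group Steiner Tree [GKR00]. See [BLR25] for LPs of this kind over general dynamic programs. The standard analysis loses the depth of the tree, which here is $\log m$. We also use fractal percolation [Haw81] and size-biased paths [LPP95]. Truthfulness comes from the method of Lavi and Swamy [LS11] and Carr and Vempala [CV02].

Our reduction uses Feige's partition gadget [Fei98]. It also uses Halperin and Krauthgamer's idea [HK03] of composing Label Cover recursively, so that coverage behaves like a critical branching process. In our setting a solution may leave regions empty and so avoid committing to labels. We handle this with hashing and with composition across scales.

## 2 A Truthful Mechanism for Nested Layouts

**Theorem 2.1.** *For nested layouts of depth $O(\log m)$ and any public monotone discount function, there is a truthful-in-expectation mechanism that runs in expected polynomial time and achieves a $(\log m)^\alpha(\log\log m)^{O(1)}$-approximation to the optimal welfare in expectation.*

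In this section $\widetilde O$ hides powers of $\log\log m$.

### 2.1 The LP Relaxation

We first normalize the tree. Add an artificial root above the page. Write $|u|$ for the number of slots in $u$. By Kraft's inequality, we can replace the edges from a region $u$ to its children by a binary tree in which a child $u'$ has depth at most $\log(|u|/|u'|)+1$. These depths telescope along any path. After padding with single-child nodes, all leaves have the same depth $D=O(\log m)$.

A *state* $\sigma$ at a node of depth $t\ge1$ is a sequence of powers of two $m\ge b_1\ge\dots\ge b_t\ge1$. It represents the rounded numbers of ads in the regions on the path to that node. Put $b(\sigma)=b_t$. The root has one empty state.

A state at a leaf must have $b_D=1$, and it also names an advertiser. We call it an *atom*. States form a tree under extension, and $\sigma'\succeq\sigma$ means that $\sigma'$ equals or lies below $\sigma$. Each node has at most $n2^{D+\log m+1}$ states.

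Let $e$ be an atom with advertiser $i$, slot $j$ and path $u_1,\dots,u_D$. Among the sets containing $j$ with at most $b_t$ slots in each $u_t$, one set $S_e$ maximizes all these counts at once. It is obtained by filling the regions greedily from $u_D$ outward. Put $\delta_e=\delta(j,S_e)$ and $w(e)=v_{i,j}\delta_e$. By monotonicity, a set $S\ni j$ has

- $\delta(j,S)\ge\delta_e$ if $|S\cap u_t|\le b_t$ for all $t$;
- $\delta(j,S)\le\delta_e$ if $|S\cap u_t|\ge b_t$ for all $t$.

The LP has a *mass* $p(\sigma)\ge0$ for each state, with $p(\mathrm{root})=1$. It maximizes $\sum_ep(e)w(e)$ subject to
$$
\begin{aligned}
&\sum_{\sigma'\succeq\sigma,\ \sigma'\text{ at }u}p(\sigma')\le p(\sigma)&&\text{for each }\sigma\text{ and each child }u\text{ of its node},\\
&\sum_{e\succeq\sigma,\ e\text{ names }i}p(e)\le p(\sigma)&&\text{for each }\sigma\text{ and }i,\\
&b(\sigma)p(\sigma)\le\sum_{e\succeq\sigma}p(e)\le2b(\sigma)p(\sigma)&&\text{for each }\sigma\ne\mathrm{root}.
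\end{aligned}
$$
Given a matching, round its nonzero counts down to powers of two and give mass $1$ to the resulting states. This solution is feasible, and its objective is at least the welfare of the matching.

**Lemma 2.2.** *There is $A=\widetilde O((\log m)^\alpha)$ such that, given any nonnegative values and any feasible $p$, a polynomial-time randomized algorithm finds a matching of expected welfare at least $\frac1A\sum_ep(e)w(e)$.*

We prove Lemma 2.2 in Sections 2.2–2.4 and deduce Theorem 2.1 in Section 2.5.

### 2.2 Thinning the Weight Classes

Delete the states of mass zero. Define $\mathrm{cnt}(\sigma)=\sum_{e\succeq\sigma}p(e)/p(\sigma)$, except that $\mathrm{cnt}(\mathrm{root})=m$. These numbers stay fixed when we discard atoms below. The total mass of all atoms is at most $m$.

**Classes.** If the weight of some atom is at least the objective, we display that ad alone. Otherwise, scale the objective to $2m$, discard atoms of weight below $1$, and round the other weights down to powers of two. The objective is now between $m/2$ and $2m$.

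Write $w(e)=2^{c(e)}$. The *class* $c(e)$ lies in $\{0,\dots,L-1\}$, where $L=2^k$ is the least power of two that is at least $\log(2m)$. The *type* of an atom is the pair consisting of its advertiser and its class.

**The clock.** Let $W(\sigma)=\sum_{e\succeq\sigma}p(e)w(e)/p(\sigma)$. The *clock* $\theta(\sigma)$ is the least integer $\theta\ge0$ such that
$$W(\sigma')\le4L\,2^{\theta}\,\mathrm{cnt}(\sigma')\quad\text{for all }\sigma'\preceq\sigma .$$
It is $0$ at the root and never decreases along a path.

Discard the atoms with $c(e)<\theta(e)$. To bound the loss, fix a class $c$ and take the first state $\sigma$ on each path with $W(\sigma)>4L2^c\,\mathrm{cnt}(\sigma)$. The class-$c$ atoms below $\sigma$ contribute at most $2^cp(\sigma)\mathrm{cnt}(\sigma)\le p(\sigma)W(\sigma)/(4L)$. These states have disjoint sets of atoms. So each class loses at most a $1/(4L)$ fraction of the whole objective, and at least $3m/8$ remains. For the remaining atoms, raise $\theta(e)$ to $c(e)$.

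**A random Cantor set.** View the classes as the leaves, in order, of a complete binary tree of height $k$. Let $h(c,g)$ be the height of the lowest common ancestor of $c$ and $g$. Give each non-root vertex an independent coin with success probability $2^{-\alpha}$. (A rational approximation within $1/L$ affects only constants.) Let $R$ be the set of classes whose $k$ coins all succeed.

Conditioned on $g\in R$, the parts of $R$ on the two sides of $g$ are independent, and $c\in R$ with probability $2^{-\alpha h(c,g)}$.

Condition on $0\in R$. Along a path of states $\sigma_0,\sigma_1,\dots$, define the *pointer*
$$g_t=\min\{c\in R:c\ge\theta(\sigma_t)\},$$
which is $\infty$ if there is no such class. Split each state $\sigma_t$ into extended states $\tau=(\sigma_t,g_0,\dots,g_t)$, of mass $p(\sigma_t)\Pr[g_0,\dots,g_t]$. Keep an extended atom only if its last pointer equals its class, that is, if its class is in $R$. Delete the extended states with no kept atom below them.

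We do not sample $R$ at this point. We enumerate its $2^{O(L)}=\mathrm{poly}(m)$ outcomes to build the extended tree.

From now on, states and atoms are the extended ones. They inherit $\mathrm{cnt}$, $\theta$ and the numbers $b_t$. Let $g(\tau)$ be the last pointer of $\tau$, and put
$$U(\tau)=\frac{1}{p(\tau)}\sum_{e\succeq\tau}p(e)w(e),\qquad \rho(\tau)=\min\Big\{\frac{\mathrm{cnt}(\tau)}{U(\tau)},\,2^{-g(\tau)}\Big\}.$$
Then $U(\mathrm{root})\ge L^{-\alpha}\cdot3m/8$. The LP constraints and the definitions give three properties.

- **(S1)** The successors of $\tau$ at any one child node have total mass at most $p(\tau)$. Summing over all successors, $\sum p(\tau')\mathrm{cnt}(\tau')\le p(\tau)\mathrm{cnt}(\tau)$. Also $\mathrm{cnt}(\tau')\le2\,\mathrm{cnt}(\tau)$ for all $\tau'\succeq\tau$.
- **(S2)** Every atom below $\tau$ has class at least $g(\tau)$. Those of type $(i,c)$ have total mass at most $2^{-\alpha h(c,g(\tau))}p(\tau)$.
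- **(S3)** The atoms below $\tau$ have total mass at most $p(\tau)U(\tau)\rho(\tau)$. Since $U\le W$,
$$\rho(\tau)\ge\min\{2^{-\theta(\tau)}/(4L),\ 2^{-g(\tau)}\}\ge2^{-g(\tau)}/(4L).$$

### 2.3 The Rounding Algorithm

Sampling a full state at every node would create too much correlation. We sample only a label that rarely changes.

The *lazy rounding* $\hat X_t$ of a positive sequence $X_t$ starts at $2^{\lfloor\log X_0\rfloor}$. It keeps its value while $X_t/\hat X_{t-1}\in(1/4,4)$, and otherwise resets to $2^{\lfloor\log X_t\rfloor}$.

**Labels and cells.** The *label* of a state is the triple $(g,\hat\rho,\hat\nu)$. The roundings are taken along the path to the state, and $\nu$ is defined below. A *cell* consists of all states at one node that have the same sequence of labels. Cells form a tree.

Let $\mathrm{val}(C)=\sum_{\tau\in C}p(\tau)U(\tau)$. Let $\mathrm{val}(C,u)$ be the same sum over the successors, at the child node $u$, of the states in $C$. The root cell has $\pi=1$. For a child cell $C'$ of $C$ at $u$, put
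$$q(C')=\frac{\mathrm{val}(C')}{\mathrm{val}(C,u)},\qquad \pi(C')=\pi(C)\,q(C').$$
For every cell $C$ and every $\tau\in C$, put
$$V(C)=\frac{\mathrm{val}(C)}{\pi(C)},\qquad \mu(\tau)=\frac{V(C)}{U(\tau)},\qquad \nu(\tau)=\mu(\tau)+\frac1L .$$
This is not circular, because $V(C')=\mathrm{val}(C,u)/\pi(C)$ does not depend on the labels at $u$.

**Algorithm 1.** The parameter $\Gamma=\widetilde O(1)$ and the efficiently computable set of *good* atoms are specified in Section 2.4.

1. Choose the root cell. For each chosen cell $C$ and each child node $u$ with $\mathrm{val}(C,u)>0$, independently choose one child cell at $u$ according to $q$.
2. Call an atom *chosen* if its cell $C$ is chosen, and then set $z_e=p(e)/\pi(C)$. Otherwise set $z_e=0$.
3. Sample each good atom independently with probability $\min\{1,z_e/(16\Gamma)\}$.
4. Accept a sampled atom if no other sampled atom has its type and, for every $t$, at most $b_t$ sampled atoms lie in its region $u_t$.
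5. Give each advertiser the slot of its heaviest accepted atom, if it has one.

Clearly $\mathbb E z_e=p(e)$. By induction from the leaves, the atoms below a chosen cell $C$ always satisfy
$$\textstyle\sum_e z_e\,w(e)=V(C).\tag{1}$$
In particular, $V$ does not increase along a path.

**Conditional loads.** For a set $X$ of atoms, write $z(X)=\sum_{e\in X}z_e$. Let $\lambda(C)$ be the mass of the atoms of $X$ below $C$, divided by $\pi(C)$. Let $\lambda^-(C)$ be the $q$-average of $\lambda$ over the cells with the same parent and the same node as $C$. Then
$$\lambda(C)-\lambda^-(C)\le(1-q(C))\lambda(C)\le\lambda(C)\log\frac1{q(C)}.\tag{2}$$
Suppose that $X$ lies below $C$. Let $\mathcal T$ be a union of downward paths from $C$ whose cells can all be chosen together. Revealing these choices from the top down gives
$$\mathbb E[z(X)\mid\mathcal T\text{ is chosen}]=\lambda(C)+\sum_{C'\in\mathcal T\setminus\{C\}}\big(\lambda(C')-\lambda^-(C')\big).\tag{3}$$

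### 2.4 Proof of Lemma 2.2

A *random atom* is an atom $e$ drawn with probability proportional to $p(e)w(e)$. We write $u_t,\tau_t,C_t$ for its node, state and cell at depth, or *time*, $t$. We use $q_t,\mu_t,\rho_t,g_t,\theta_t$ in the same way. A *move* is a time at which the label changes. Let $\Delta=\max\{D,L,1000\}$ and $\ell=\log\Delta$.

An atom is *good* if its path satisfies the following conditions, where $c_1$ is a large absolute constant.

- **(G1)** For all $t$, we have $\mu_t\le100$ and $\sum_{\tau\in C_t}p(\tau)/\pi(C_t)\le100$.
- **(G2)** $\hat\nu$ changes at most $c_1\ell$ times. During any time interval with constant pointer, $\hat\rho$ changes at most $c_1\ell$ times.
- **(G3)** If $(t_1,t_2]$ contains $r$ moves, then $\sum_{t_1<t\le t_2}\log(1/q_t)\le7\ell(r+1)$.

**Lemma 2.3.** *A random atom is good with probability at least $0.9$.*

The proof is a direct application of martingale inequalities and is deferred to Appendix A. The next two lemmas bound the two reasons for rejection in Step 4.

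**Lemma 2.4 (Crowding).** *Let $e$ be good, and condition on $e$ being chosen. With probability at least $3/4$, for every $t\ge1$ the good atoms in $u_t$ have total $z$-value $O(\ell^4b_t)$.*

*Proof.* Fix $t$ and put $C=C_t$. Every chosen atom in $u_t$ lies below $C$. By (1), (S3) and (G1), those of weight at least $4L2^{g_t}$ have total $z$-value at most
$$V(C)\rho_t=\mu_tU(\tau_t)\rho_t\le100\,\mathrm{cnt}(\tau_t)\le200b_t.$$
Let $X$ be the set of the other good atoms below $C$, and define $\lambda$ from $X$.

We claim that $\lambda(C')=O(b_t)$ for $C'=C$ and for every cell $C'$ below $C$. All states $\tau\in C$ have the same label, so
$$\frac{V(C)\rho(\tau)}{\nu(\tau)}=O\Big(\frac{V(C)\rho_t}{\nu(\tau_t)}\Big)=O(U(\tau_t)\rho_t)=O(b_t).\tag{4}$$
If $\lambda(C')>0$, some good atom passes through states $\tau\in C$ and $\tau'\in C'$. By (S3), $\lambda(C')\le16V(C')\rho(\tau')$. We show that $V(C')\rho(\tau')$ is at most a constant times the left side of (4).

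- If $\rho(\tau)=2^{-g(\tau)}$, then $\rho(\tau')\le\rho(\tau)$ and $\nu(\tau)\le101$.
- If $\mu(\tau)\le1/L$, then $\rho(\tau')\le4L\rho(\tau)\le8\rho(\tau)/\nu(\tau)$.
- Otherwise $\mathrm{cnt}(\tau)=V(C)\rho(\tau)/\mu(\tau)\le2V(C)\rho(\tau)/\nu(\tau)$. Also $V(C')\rho(\tau')\le\mu(\tau')\mathrm{cnt}(\tau')\le200\,\mathrm{cnt}(\tau)$.

Together with $V(C')\le V(C)$, this proves the claim.

From $C$ down to an atom of $X$, the pointer takes at most $\log(4L)$ values. By (G2) this path has $O(\ell^2)$ moves. By (G3) the sum of $\log(1/q)$ along it is $O(\ell^3)$. The cells below $C$ on the path of $e$ that have $\lambda>0$ also lie on one such path.

Hence, by (2) and (3), conditioning on $e$ and on any $r-1$ atoms of $X$ being chosen leaves $z(X)$ with expectation $O(r\ell^3b_t)$. Expand $z(X)^r$ as a sum over $r$-tuples of atoms, and sum over one atom at a time. This gives
$$\mathbb E[z(X)^r\mid e\text{ chosen}]\le\big(O(r\ell^3b_t)\big)^r .$$
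Take $r=\lceil\ell\rceil+2$. By Markov's inequality, $z(X)=O(\ell^4b_t)$ except with probability $2^{-r}\le1/(4D)$. A union bound over $t$ finishes the proof. ∎

**Lemma 2.5 (Contention).** *Let $X_e$ be the set of atoms with the same type as $e$. With probability at least $3/4$, a random atom $e$ is good and satisfies $\mathbb E[z(X_e)\mid e\text{ chosen}]=\widetilde O(1)$.*

*Proof.* Let $c$ be the class of $e$, and define $\lambda$ from $X_e$. Put $\lambda_t=\lambda(C_t)$, $s_t=\lambda^-(C_t)/\lambda_{t-1}$ and $s_{D+1}=0$. Atoms of one type have equal weights. So $s_t$ is the probability that the path proceeds to $u_t$, given the type and $C_{t-1}$.

By (3), the expectation in the lemma equals $\sum_{t=0}^D\lambda_t(1-s_{t+1})$. Call the $t$-th term the *cost* of time $t$. If $\lambda_t\le B$ throughout $[t_1,t_2]$, then this interval costs at most
$$B\Big(1+\min\Big\{\sum_{t_1<t\le t_2}\log\frac1{s_t},\ \sum_{t_1<t\le t_2}\log\frac1{q_t}\Big\}\Big).\tag{5}$$
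The first bound is immediate. The second follows by telescoping and (2).

**Phases and segments.** The pointer increases to $c$, so $h(c,g_t)$ never increases. For $h\in\{0,\dots,k\}$, *phase $h$* is the interval of times with $h(c,g_t)=h$. If $e$ is good, then (S2) and (G1) give
$$\lambda_t\le100\cdot2^{-\alpha h}\quad\text{throughout phase }h.\tag{6}$$
It suffices to show that every phase costs $\widetilde O(1)$.

Let a phase start at time $t_0$. For $t\ge t_0$, let $x_t$ be the mass of the atoms of $X_e$ that lie below $C_{t_0}$ and whose slots are in $u_t$, divided by $\pi(C_{t_0})$. Then $x_t$ is non-increasing, $x_{t_0}=\lambda_{t_0}$, and
$$\lambda_t\le x_t\Big/\prod_{t_0<t'\le t}q_{t'}.\tag{7}$$
Divide $[t_0,D]$ into *segments*, the maximal intervals on which $\lfloor\log(x_{t_0}/x_t)\rfloor$ is constant.

For fixed $t_0\le t_1$, the process $(x_t/x_{t_1})/\prod_{t_1<t'\le t}s_{t'}$ is a supermartingale with respect to the type and the cells. Indeed, the possible values of $x_t$ at the children of $u_{t-1}$ sum to at most $x_{t-1}$. By the maximal inequality and a union bound, with probability at least $0.99$ none of these processes exceeds $\Delta^3$. In that event,
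$$\textstyle\sum_{t_1<t\le t_2}\log(1/s_t)=O(\ell)\quad\text{whenever }[t_1,t_2]\text{ lies in one segment}.\tag{8}$$

**How often the pointer meets a family of intervals.** Given the original LP atom underlying $e$, the pointers are generated by $R$ conditioned on $0,c\in R$. Condition also on the pointers up to time $t_0$. This fixes $C_{t_0}$, all the clocks $\theta_t$, and all the segments.

Suppose $h\ge1$. The pointers of the phase lie in the dyadic block of $2^{h-1}$ classes that contains $g_{t_0}$. This block does not contain $c$. Its part to the right of $g_{t_0}$ is a union of at most $k$ dyadic pieces, and the conditioning does not affect the coins inside them.

An interval $I$ in a piece of size $s$ is covered by two dyadic intervals of length less than $2|I|$. So it meets $R$ with probability at most $4(|I|/s)^\alpha$. By concavity, for any $N$ disjoint intervals fixed by the conditioning,
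$$\mathbb E[\text{number of them containing a pointer of the phase}]\le1+4kN^{\beta}.\tag{9}$$
For $h=0$ this is trivial.

Let $N_h=\lceil c_2\ell^42^{\beta h}\rceil$ for a large constant $c_2$. For a segment, let $\theta^-$ be the clock at its first time. Let $\theta^+$ be the clock at the first time of the next segment, or $\theta_D$ if there is none. We apply (9) to three families:

1. the single classes of the block;
2. the intervals $[\theta^-,\theta^+)$ of the first $N_h$ segments;
3. the single classes that lie in $[\theta^+,\theta^++\log(4L)]$ for one of these segments.

By Markov's inequality, with probability at least $0.99$, all three counts in all phases are at most $300(k+1)$ times the bound in (9). Assume this, assume (8), and assume that $e$ is good. These events hold together with probability at least $3/4$.

**Late segments are diluted.** By the first family, the pointer takes $O(\ell^22^{\beta h})$ values in the phase. By (G2) and (G3), the product in (7) is at least $2^{-O(\ell^42^{\beta h})}$ throughout the phase. After the first $N_h$ segments we have $x_t\le100\cdot2^{-N_h}$. For large $c_2$, the remaining times of the phase therefore have $\lambda_t\le1/\Delta$. Together they cost $O(1)$.

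**Few early segments contain moves.** Call one of the first $N_h$ segments *hit* if it contains a time $t$ of the phase such that $t+1$ is a move. Changes of $\hat\nu$ hit $O(\ell)$ segments. For any other move we claim that
$$\theta_t\le g_t\le\theta_{t+1}+\log(4L).$$
If the pointer changes, then $g_t<\theta_{t+1}$. If it does not, then $\hat\rho$ changes, so $\rho_t\ne\rho_{t+1}$. One of these two numbers is then below $2^{-g_t}$, and (S3) gives the claim.

Thus $g_t$ lies in the segment's own interval in the second family, or it is a class of the third family. By (G2), each pointer value accounts for $O(\ell)$ moves. Both families have $\widetilde O(N_h)$ members. So the number of hit segments is $\widetilde O(N_h^\beta)=\widetilde O(2^{\beta^2h})$.

Within the phase, each hit segment costs $O(\ell2^{-\alpha h})$ by (5), (6) and (8). Each maximal run of early segments that are not hit has no move after its first time. It too costs $O(\ell2^{-\alpha h})$, by (5), (6) and (G3). The phase therefore costs
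$$\widetilde O\big(2^{(\beta^2-\alpha)h}\big)=\widetilde O(1).\qquad∎$$

*Proof of Lemma 2.2.* Let $e$ satisfy the conclusion of Lemma 2.5, and condition on $e$ being chosen. By Markov's inequality and Lemma 2.4, we can fix $\Gamma=\widetilde O(1)$ so that the following holds with probability at least $1/2$: we have $z(X_e)\le\Gamma$, and the good atoms in each $u_t$ have total $z$-value at most $\Gamma b_t$.

In that event, $e$ is sampled with probability $z_e/(16\Gamma)$. Another atom of its type is sampled with probability at most $1/16$. For each value $b$, consider the largest region $u_t$ with $b_t=b$. It contains $b$ other sampled atoms with probability at most $(b/16)^b/b!\le(3/16)^b$. These failure probabilities sum to less than $1/2$.

So $e$ is accepted with unconditional probability $\Omega(p(e)/\Gamma)$. By Lemma 2.5, the expected accepted weight is $\Omega(U(\mathrm{root})/\Gamma)=\Omega(mL^{-\alpha}/\Gamma)$.

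Since $b_D=1$, accepted atoms use distinct slots. The accepted atoms of one advertiser have distinct classes, so Step 5 keeps at least half of the weight. By Step 4, each displayed atom $e$ receives a discount factor of at least $\delta_e$. As the objective was scaled to $2m$, the lemma follows. ∎

### 2.5 From the Algorithm to a Truthful Mechanism

*Proof of Theorem 2.1.* For a matching $M$, define the *exposure vector* $\xi_{i,j}(M)=\mathbf 1[(i,j)\in M]\,\delta(j,S(M))$. For an LP solution $p$, let $\xi_{i,j}(p)$ be the sum of $p(e)\delta_e$ over the LP atoms with advertiser $i$ and slot $j$. Each advertiser's value is linear in $\xi$, and the feasible region of the LP does not depend on the bids.

The mechanism computes an optimal $p$. It outputs a random matching whose expected exposure is exactly $y=\xi(p)/(4A)$, and it charges the VCG payments of the LP divided by $4A$. Expected utilities are then those of the fractional VCG mechanism divided by $4A$. This gives truthfulness and the ratio $4A$. It remains to construct the random matching.

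**Dominating $y$.** Following [CV02], consider minimizing $\sum_M\gamma_M$ subject to $\sum_M\gamma_M\xi(M)\ge y$ and $\gamma\ge0$. The dual maximizes $v'\cdot y$ over $v'\ge0$, subject to $v'\cdot\xi(M)\le1$ for all $M$.

We can separate any $v'$ with $v'\cdot y\ge1$. First test the single-ad matchings. If none violates its constraint, then every matching has $v'\cdot\xi(M)\le m$. Lemma 2.2, applied to $p$ with values $v'$, gives a matching with $\mathbb E[v'\cdot\xi(M)]\ge4$. So it gives a violated constraint after $O(m)$ trials in expectation.

The ellipsoid method therefore finds polynomially many matchings whose constraints force the dual optimum below $1$. Solve the primal over these matchings, and give the leftover probability to the empty matching. The resulting distribution has expected exposure at least $y$.

**Reaching $y$ exactly.** Scale the coordinates of each $\xi(M)$ down so that the expectation equals $y$. It now suffices to write any vector $0\le y'\le\xi(M)$ as a convex combination of the exposures of submatchings of $M$.

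Remove from $M$ the pairs on which $y'$ vanishes. This only raises the other exposures. If $M$ is now empty we are done. Otherwise let $\gamma$ be the least ratio $y'_{i,j}/\xi_{i,j}(M)$ over $(i,j)\in M$, and output $M$ with probability $\gamma$. With the remaining probability, recurse on $(y'-\gamma\xi(M))/(1-\gamma)$. This vector lies between $0$ and $\xi(M)$ and has smaller support. ∎

## 3 Hardness on Nested Layouts and on the Line

**Theorem 3.1.** *Consider the allocation problem with a monotone $\{0,1\}$-valued discount function that is given explicitly and depends only on the distances to the other ads. Both statements below hold on nested layouts of depth $O(\log m)$, and also for slots on a line.*

1. *For every $\varepsilon>0$, no randomized quasi-polynomial-time algorithm has ratio $(\log m)^{\alpha-\varepsilon}$, unless NP has randomized quasi-polynomial-time algorithms.*
2. *No deterministic polynomial-time algorithm has a constant ratio, unless P = NP.*

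The reduction passes through an intermediate problem.

**Definition 3.2 (Veto Tree Problem).** An instance $I$ with $L$ levels consists of:

- a tree with its root at level $0$ and its leaves at level $L$, in which the $N_l$ nodes of level $l$ all have the same number of children;
- a set $O$ of *options*, and a set $A_l$ of advertisers for each level $l\ge1$;
- a set of *offers* $(x,i,o_1\dots o_l)$, where $x$ is a node of level $l$, $i\in A_l$, and $o_1,\dots,o_l\in O$.

A solution gives each non-root node an option or leaves it *idle*. An offer is *valid* if $x$ has option $o_l$ and, for each $1\le l'<l$, its ancestor at level $l'$ is idle or has option $o_{l'}$.

The solution serves valid offers to nonnegative *extents*, which total at most $1$ for each advertiser. The *fill* of a level-$l$ node is $N_l/|A_l|$ times the total extent served there. It must be at most $1$.

A solution is *perfect* if every advertiser has an offer served to extent $1$. The instance is *$f$-sound* if, for every solution and every node $x$, a uniformly random path from $x$ to a leaf has expected total fill at most $f$. The size $|I|$ is the total number of nodes, advertisers and offers.

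Sections 3.1 and 3.2 construct hard Veto Tree instances. Section 3.3 turns them into ad allocation instances.

### 3.1 Label Cover and a Survival Bound

We use the PCP theorem with parallel repetition [ALMSS98, Raz98], in the regular form of [Fei98]. Given $\eta\in(0,1/2]$ and a 3SAT formula of size $N$, one can construct the following in time $N^{O(\log1/\eta)}$: a biregular bipartite graph on $U\cup Y$, alphabets $\Sigma,\Sigma'$ of size $(1/\eta)^{O(1)}$, and a map $\pi_{uy}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uy$ if $\pi_{uy}$ maps the label of $u$ to the label of $y$.

- **Yes case.** If the formula is satisfiable, some labeling satisfies every edge.
- **No case.** Otherwise, every labeling satisfies at most an $\eta$ fraction of the edges.

Let $\Omega$ be the uniform space of tuples $\omega=(y,u^0,u^1,\phi)$. Here $u^0,u^1$ are neighbors of $y$, and $\phi:\Sigma'\to\{0,1\}$ belongs to a pairwise independent uniform family of size $O(|\Sigma'|)$. A pair $(u,a)\in U\times\Sigma$ *matches* $\omega$ if, for some bit $b$, we have $u=u^b$ and $\phi(\pi_{uy}(a))=b$. Three facts follow.

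- Each pair matches exactly a $1/|U|$ fraction of $\Omega$.
- In the Yes case, every $\omega$ is matched by some $u$ with its satisfying label. Take $b$ to be the value of $\phi$ on the label of $y$.
- In the No case, under any labeling of $U$, the labels of $u^0$ and $u^1$ project to the same element of $\Sigma'$ with probability at most $\eta$. Otherwise we could label each $y$ from a random neighbor and satisfy more than an $\eta$ fraction of the edges.

The next lemma bounds coverage when label strings are confined to short lists. Suppose that finitely many sequences $\mathbf u\in U^*$ are *marked*, and that each marked $\mathbf u$ has a list of at most $\Lambda$ strings in $\Sigma^{|\mathbf u|}$.

Let $\mathbf u$ and $\mathbf a$ have length $s$, and draw $\omega_{s+1},\omega_{s+2},\dots$ independently from $\Omega$. Let $\mathcal E_r(\mathbf u,\mathbf a)$ be the event that $(\mathbf u,\mathbf a)$ has an extension $(\mathbf u',\mathbf a')$, possibly trivial, with these properties:

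- each added pair $(u'_t,a'_t)$ matches $\omega_t$;
- exactly $r+1$ of the sequences from $\mathbf u$ to $\mathbf u'$ inclusive are marked;
- each of these marked sequences lists the corresponding prefix of $\mathbf a'$.

**Lemma 3.3.** *In the No case, if $\eta\le128/(r+1)^2$, then every $\mathbf u$ satisfies*
$$\sum_{\mathbf a}\Pr[\mathcal E_r(\mathbf u,\mathbf a)]\le\frac{64\Lambda}{r+1}.$$

*Proof.* Denote the sum by $P_r(\mathbf u)$, and let $\gamma_r=\max_{\mathbf u}P_r(\mathbf u)/\Lambda$. For unmarked $\mathbf u$, a union bound gives $P_r(\mathbf u)\le\mathbb E_uP_r(\mathbf uu)$. So it suffices to consider marked $\mathbf u$, for which only listed strings contribute. In particular $\gamma_0\le1$.

Let $r\ge1$, let $\mathbf a$ be listed at $\mathbf u$, and put $c_{\mathbf a}=\Pr[\mathcal E_r(\mathbf u,\mathbf a)]$. Write $\omega_{s+1}=(y,u^0,u^1,\phi)$. The event is the union of $E_0$ and $E_1$, where $E_b$ says that $\mathcal E_{r-1}(\mathbf uu^b,\mathbf aa)$ holds for some $a$ with $\phi(\pi_{u^by}(a))=b$. A union bound gives
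$$\Pr[E_0]+\Pr[E_1]\le\mathbb E_u\sum_a\Pr[\mathcal E_{r-1}(\mathbf uu,\mathbf aa)].$$

Given $\omega_{s+2},\omega_{s+3},\dots$, call $u$ *usable* if $\mathcal E_{r-1}(\mathbf uu,\mathbf aa)$ holds for some $a$, and label $u$ with one such $a$. By symmetry, $u^0$ is usable with probability at least $c_{\mathbf a}/2$. Given $y$ and the later $\omega$'s, the vertices $u^0$ and $u^1$ are independent and identically distributed. By Jensen's inequality, both are usable with probability at least $c_{\mathbf a}^2/4$.

Their labels have equal projections with probability at most $\eta$. When the projections differ, $\phi$ sends them to $0$ and $1$ respectively with probability $1/4$. Hence $\Pr[E_0\cap E_1]\ge c_{\mathbf a}^2/16-\eta$.

Summing over the list and applying Cauchy–Schwarz gives
$$\gamma_r+\gamma_r^2/16\le\gamma_{r-1}+\eta .$$
By induction, the right side is at most $64/r+\eta\le64/(r+1)+256/(r+1)^2$. This forces $\gamma_r\le64/(r+1)$. ∎

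### 3.2 Composing Veto Trees

**Lemma 3.4.** *Let $I$ have $K$ levels and option set $O$. Let $H$ be a positive integer with $L=HK\ge2$, and suppose $\eta\le1/L^2$. One can construct an instance $I'$ with $L$ levels and $2|O|$ options such that:*

1. *In the Yes case, if $I$ has a perfect solution, then so does $I'$.*
2. *In the No case, if $I$ is $f$-sound with $f\ge1$, then $I'$ is $f'$-sound for*
$$f'=O\big(H\log|\Sigma|+(f+\sqrt{Lf})\log L\big).$$

*The size of $I'$ and the construction time are at most $(|I||\Omega||\Sigma|)^{O(H)}(L|O|\log|\Sigma|)^{O(L)}$.*

*Proof.* Let $k_0=\lceil4\log L\rceil$ and $\Lambda=8k_0$. By [NN93], there is an explicit family $\Psi$ of $(L\log|\Sigma|)^{O(1)}$ hash functions $\Sigma^{\le H}\to\{0,1\}$ with the following property. Any $k_0$ distinct strings all hash to a given bit with probability at most $2\cdot2^{-k_0}$.

Call $\psi\in\Psi$ *unbalanced* on a set if it sends more than $3/4$ of the set to one bit. Suppose the set has more than $\Lambda$ elements. Then an unbalanced $\psi$ is constant on at least a $(5/8)^{k_0}$ fraction of its $k_0$-subsets. By Markov's inequality,
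$$\Pr[\psi\text{ is unbalanced on the set}]\le4(4/5)^{k_0}\le4/L.\tag{10}$$

**Construction.** A path in the new tree has $H$ *rounds* of $K$ levels each. On entering round $t$, the path picks a question $u_t\in U$ and starts at the root of a fresh copy of $I$. At each level it steps to a child in that copy and picks a hash function from $\Psi$.

So a node at level $k$ of round $t$ is described by its questions $u_1,\dots,u_t$, a level-$k$ node $\bar x$ of $I$, and its *public data*. The public data consist of the leaves of $I$ reached in earlier rounds and all hash functions picked so far.

An advertiser of this level consists of $\omega_1,\dots,\omega_t\in\Omega$, a level-$k$ advertiser $i$ of $I$, and public data. The option set is $O\times\{0,1\}$.

Take a node and an advertiser with the same public data. Take an offer $(\bar x,i,o_1\dots o_k)$ of $I$, and a string $a_1\dots a_t$ such that $(u_s,a_s)$ matches $\omega_s$ for all $s\le t$. For this node and advertiser, create all offers whose option sequences have the following form.

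- The $O$-components are $o_1\dots o_k$ in round $t$ and are arbitrary in earlier rounds.
- At a level of round $s$ with hash function $\psi$, the bit is $\psi(a_1\dots a_s)$.

**Proof of the first statement.** Each node copies the option of $\bar x$ in the perfect solution of $I$, or is idle if $\bar x$ is idle. Its bit is the hash of the satisfying labels of $u_1,\dots,u_t$. Each advertiser picks questions that match its $\omega$'s under these labels, and it uses the offer that serves $i$ in $I$. With the earlier $O$-components chosen to agree with the ancestors, this offer is valid. A fixed question sequence is picked by at most a $|U|^{-t}$ fraction of $\Omega^t$. So the fill of a node is at most that of $\bar x$.

**Proof of the second statement.** Fix a solution and a starting node $x_0$. For a node $x$ in round $t$, let its *list* $S(x)\subseteq\Sigma^t$ consist of the strings whose prefixes hash to the bits of all non-idle proper ancestors of $x$. The string of any valid offer at $x$ is in $S(x)$.

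Call $x$ *wide* if $|S(x)|>\Lambda$, and *narrow* otherwise. Lists only shrink within a round. On a path from $x_0$, the first narrow node of a round, if there is one, is that round's *checkpoint*. Put $r=\lceil\sqrt{L/f}\rceil$. We split the expected fill into three parts.

*Wide nodes.* The list of a node does not depend on its own hash function. By (10), the path contains in expectation at most $5$ wide nodes whose hash function is unbalanced on their list, counting $x_0$. Every other non-idle wide node shrinks the list to at most $3/4$ of its size. The list grows only by a factor $|\Sigma|$ per round, so a path has $O(H\log|\Sigma|)$ such nodes. Idle nodes have fill $0$. Hence wide nodes contribute $O(H\log|\Sigma|)$.

*The first $r+1$ checkpoints.* Let $x$ be a checkpoint in round $t$, and fix the hash functions for the rest of the round. Then $x$ and its descendants in this round form a copy of the subtree of $\bar x$. Give the nodes of that subtree the $O$-components of their options, and leave the rest of $I$ idle.

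Valid offers in this copy project to valid offers of $I$. Their strings lie in $S(x)$, so their advertisers use at most $\Lambda(|\Omega|/|U|)^t$ tuples $(\omega_1,\dots,\omega_t)$. Divide all extents by this number, and add up those with the same projection. The result is a solution of $I$ in which each fill has been divided by $\Lambda$.

So the expected fill from $x$ to the end of its round is at most $\Lambda f$. The narrow nodes in the rounds of the first $r+1$ checkpoints therefore contribute at most $(r+1)\Lambda f$.

*Later nodes.* Every other narrow node has at least $r+1$ checkpoints in earlier rounds. Condition on the first checkpoint $x_1$, at level $l_1$ in round $t_1$. Fix a level in a round $t>t_1$. The expected fill of such nodes at this level is at most $N_{l_1}$ times the probability that a uniformly random advertiser of the level has a valid offer at one of them.

For this to happen, the advertiser's public data must be consistent with the path to $x_1$. That has probability $|U|^{t_1}/N_{l_1}$. Fix such data, and let $\mathbf u$ be the question sequence of $x_1$. Each extension of $\mathbf u$ of length $s<t$ now determines a path through round $s$. Mark it if that round has a checkpoint, and give it the checkpoint's list.

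A valid offer requires a string $\mathbf a\in\Sigma^{t_1}$ such that $(\mathbf u,\mathbf a)$ matches $\omega_1,\dots,\omega_{t_1}$ and $\mathcal E_r(\mathbf u,\mathbf a)$ holds. For each $\mathbf a$ these two events are independent, and the first has probability $|U|^{-t_1}$. By Lemma 3.3, the level contributes at most $64\Lambda/(r+1)$.

The three parts total $O(H\log|\Sigma|)+(r+1)\Lambda f+64\Lambda L/(r+1)$, which is the stated bound. ∎

### 3.3 From Veto Trees to Ad Slots

**Lemma 3.5.** *Let $I$ have $L\ge2$ levels, $Q$ options, and at least one offer at level $1$. In time $|I|^{O(1)}(LQ)^{O(LQ)}$ one can construct an allocation instance of either kind in Theorem 3.1 such that:*

1. *If $I$ has a perfect solution, the optimal welfare is at least $L$.*
2. *If $I$ is $f$-sound, the optimal welfare is at most $2+2Qf$.*

*Proof.* Let $O=[Q]$ and $T=LQ$. The *tier* of a level–option pair $(l,o)$ is $c=(l-1)Q+o$. Let $Z$ be the least power of two that is at least $|I|$, and let $G=2Z$. For each tier, choose a power of two $M_c$ such that $E_c=M_c|A_l|$ satisfies
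$$4Z^3(4T)^{T+1-c}\le E_c<8Z^3(4T)^{T+1-c}.$$
Put $b_c=E_c/N_l$. Then $M_c\ge G^2$ and $\sum_{c'>c}E_{c'}\le E_c/T$.

**The layout.** Replace each non-root node $x$ by a chain of regions $x^1\supseteq\dots\supseteq x^Q$, and put the chains of its children inside $x^Q$. Number the offers. The $s$-th offer $(x,i,o_1\dots o_l)$ has the tier $c$ of $(l,o_l)$. It becomes a *pod* of $M_c$ slots placed directly inside $x^{o_l}$. The pod is divided into *groups* of $G$ slots. Empty regions are deleted. The depth is at most $T+3$. This is $O(\log m)$, because a level-$1$ pod has at least $2^T$ slots.

Assign a *rank* to each region. The page has rank $0$, the region $x^o$ has rank equal to its tier, pod $s$ has rank $T+s$, and its groups have rank $T+2Z+1-s$. Ranks increase downward. In the nested version, a region of rank $r$ has diameter $(4m)^{-r}$.

For the line, number the children of each region from $0$. Place slot $j$ at the sum, over the regions containing it, of $(4m)^{-\mathrm{rank}}$ times the number of the child containing $j$. Two slots whose smallest common region has rank $r$ are then at a distance between $\frac34(4m)^{-r}$ and $m(4m)^{-r}$.

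For a displayed ad, let $n_r$ be the number of ads within distance $m(4m)^{-r}$ of it, including itself. In both versions, the other ads counted are exactly those that share with it a region of rank at least $r$.

**Discount and values.** An ad has discount factor $1$ if the following conditions hold for some offer $s$, with options $o_1\dots o_l$ and tier $c$. Otherwise its factor is $0$.

- **(a)** $n_{T+s+1}\le G$ and $n_{T+2Z+2-s}\le1$.
- **(b)** $n_c\le2b_c$.
- **(c)** $n_{c'}\le b_{c'}/T$ for every tier $c'<c$ whose pair $(l',o')$ has $o'\ne o_{l'}$.

All conditions are upper bounds on counts in balls. So this function is monotone, and it is the same for every slot.

For each $i\in A_l$ and each option $o$, create $M_c$ advertisers, where $c$ is the tier of $(l,o)$. They have value $1/E_c$ for the slots in the pods of offers with advertiser $i$ and last option $o$. They have value $0$ elsewhere.

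**Proof of the first statement.** Fill the pod of every served offer. Each filled pod is worth $1/|A_l|$ before discounts, for a total of $L$. We check that each ad meets the conditions of its own offer.

Condition (a) always holds in pod $s$. Since fills are at most $1$, the pods directly inside a tier-$c$ region hold at most $b_c$ ads. The rest of that region holds at most $\sum_{c'>c}E_{c'}/N_l\le b_c/T$ ads. This gives (b). By validity, the regions in (c) have no filled pods directly inside them. This gives (c).

**Proof of the second statement.** Fix a matching. Suppose an ad in pod $s$ meets (a) for some $s'\ne s$. If $s'<s$, its pod holds at most $G$ ads. If $s'>s$, it is alone in its group. So each pod has at most $G+M_c/G\le2M_c/G$ such ads. Their total value is at most $2Z/G=1$.

Call a tier-$c$ region *busy* if the pods directly inside it hold more than $b_c/T$ ads. Ads in pods directly inside non-busy regions have total value at most $\sum_cN_lb_c/(TE_c)=1$.

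Consider the remaining ads of positive discounted value. Give each node $x$ the least option $o$ such that $x^o$ is busy, and leave $x$ idle if there is none. By (c), the offer of every remaining ad is valid. Serve each offer to an extent equal to its number of remaining ads divided by $2QM_c$.

Every advertiser of $I$ has total extent at most $1/2$. By (b), every fill is at most $1/Q$. The expected total fill on a random path from the root equals the value of the remaining ads divided by $2Q$. That value is therefore at most $2Qf$. ∎

### 3.4 Putting the Reductions Together

*Proof of Theorem 3.1.* Let $F_{-1}=1,F_0=0,F_1=1,\dots$ be the Fibonacci numbers. Fix a constant $J\ge2$ and an integer $B\ge2$. Take the Label Cover instance with $\eta=B^{-2F_{2J}}$. Implicit constants below depend only on $J$.

Let $I_0$ have one level, with a single node, advertiser, option and offer. It has a perfect solution and is $1$-sound. Obtain $I_j$ from $I_{j-1}$ by Lemma 3.4 with $H=B^{F_{2j-1}}$. Then $I_j$ has $L_j=B^{F_{2j}}$ levels and $2^j$ options, and $\log|I_j|=O(L_j\log N\log B)$.

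In the Yes case, $I_j$ has a perfect solution. In the No case, $I_j$ is $O(B^{F_{2j-1}}\log^jB)$-sound. This follows by induction from Lemma 3.4 and the identity
$$F_{2j}+F_{2j-3}=2F_{2j-1}.$$

Apply Lemma 3.5 to $I_J$. The optimal welfares in the two cases differ by a factor
$$\Omega\big(B^{F_{2J-2}}/\log^JB\big).$$
Both $\log m$ and the logarithm of the running time are $O(B^{F_{2J}}\log N\log B)$.

For the first statement, take $B=\lceil\log N\rceil$. The reduction runs in quasi-polynomial time, and the gap is at least
$$(\log m)^{F_{2J-2}/(F_{2J}+1)-o(1)}.$$
The fraction tends to $\alpha$ as $J$ grows, so it exceeds $\alpha-\varepsilon/2$ for some constant $J$. An algorithm with expected ratio $A'$ obtains a $1/(2A')$ fraction of the optimum with probability at least $1/(2A')$. For $A'=(\log m)^{\alpha-\varepsilon}$, repeating it therefore distinguishes the two cases.

For the second statement, take $J=2$ and let $B$ be a large constant. The reduction runs in polynomial time, and its gap $\Omega(B/\log^2B)$ is as large as we wish. ∎

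## A Omitted Proof in Section 2

*Proof of Lemma 2.3.* We use the maximal inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.

The path of a random atom goes from a state $\tau$ to a successor $\tau'$ with probability $p(\tau')U(\tau')/(p(\tau)U(\tau))$. Given only its cell $C_{t-1}$ and its next node $u_t$, it enters a cell $C'$ with probability $q(C')$.

**(G1).** For $\tau\in C$, property (S1) gives
$$\mathbb E[\mu(\tau')\mid\tau]=\sum_u\frac{\mathrm{val}(C,u)}{\pi(C)U(\tau)}\sum_{\tau'\text{ at }u}\frac{p(\tau')}{p(\tau)}\le\mu(\tau).$$
So $\mu_t$ is a supermartingale that starts at $1$. The same holds for $\sum_{\tau\in C_t}p(\tau)/\pi(C_t)$ with respect to the cells: the factor $q(C')$ cancels, and (S1) applies. Thus (G1) fails with probability at most $0.02$.

**(G2).** By (S1), $\mathrm{cnt}/U$ is a supermartingale. Since $2^{-g_t}$ never increases, $\rho_t$ is a supermartingale too, and so is $\nu(\tau_t)$. Let $X_t$ be either of these two sequences.

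Suppose its lazy rounding resets at a given time $t_0$, and let $t_1<t_2<\dots$ be the later resets. The ratio $Y=X_{t_{r+1}}/X_{t_r}$ lies outside $(1/2,2)$, so $\sqrt Y\le\frac{\sqrt2}{3}(1+Y)$. By optional stopping,
$$\mathbb E\big[\sqrt Y\cdot\mathbf 1[t_{r+1}\text{ exists}]\ \big|\ \tau_{t_r}\big]\le\tfrac{2\sqrt2}{3}<0.95 .$$
Multiplying these bounds and applying Markov's inequality gives
$$\Pr\big[t_r\text{ exists and }X_{t_r}\ge X_{t_0}/(101L)\big]\le\sqrt{101L}\cdot0.95^r .$$
Under (G1), $\nu$ stays in $[1/L,101]$. By (S3), $\rho$ varies by a factor of at most $4L$ while the pointer is constant. Take $r$ to be a large multiple of $\ell$, and take a union bound over $t_0$. The probability that (G1) holds and (G2) fails is then at most $0.01$.

**(G3).** At most $\Delta^3$ labels are possible for states with $\mu\le100$. So at each time, the path receives such a label with $q_t<\Delta^{-5}$ with probability at most $\Delta^{-2}$.

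For fixed $t_1$, the process
$$\mathbf 1[\text{no move in }(t_1,t]]\Big/\prod_{t_1<t'\le t}q_{t'}$$
is a supermartingale with respect to the cells. It exceeds $\Delta^2$ with probability at most $\Delta^{-2}$.

Over all times, these bad events have total probability at most $2D/\Delta^2\le0.002$. Suppose that none occurs and that (G1) holds. Then each move adds at most $5\ell$ to the sum in (G3), and each of the at most $r+1$ stretches without a move adds at most $2\ell$. So (G3) holds.

The total failure probability is below $0.1$. ∎
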